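# Injectivity-Preserving Extensions of a Class of NCP Functions to Second-Order and Symmetric Cones

Claude

*Autonomous unpublished manuscript*

**Abstract**

An NCP function determines its counterpart on a symmetric cone only at pairs with a common Jordan frame. We ask whether the remaining values can be chosen so that every strongly monotone complementarity problem becomes an injective equation. We construct such a continuous extension, on every symmetric cone, for symmetric NCP functions whose level curves flatten away from the zero set. This class contains every symmetric, concave, positively homogeneous NCP function, with or without the penalty $\theta a_+b_+$. For these functions without the penalty, and for the penalized natural and Fischer–Burmeister functions, we obtain locally Lipschitz extensions whose limiting Jacobians are nonsingular on smooth strongly monotone problems. The customary extension of the $p$-norm function is shown to fail for every $p>2$.

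**Keywords:** complementarity function, second order cone, Jordan algebra, nonsingular Jacobian, Newton method

## 1 Introduction

Let $\mathcal K$ be a symmetric cone, for instance a product of second order cones (SOCs). The complementarity problem asks for $x\in\mathcal K$ with $F(x)\in\mathcal K$ and $\langle x,F(x)\rangle=0$. A complementarity function (C-function) $\phi$ turns it into the equation $\Phi(x):=\phi(x,F(x))=0$. Usually $\phi$ is obtained by reading the formula of a scalar NCP function in the Jordan algebra of $\mathcal K$. Following the penalization idea of [1], Chen, Sun and Sun [2] passed in this way from $\min\{a,b\}+a_+b_+$ to

$$x-[x-y]_++x_+\circ y_+. \tag{1.1}$$

They proved boundedness of level sets, but found a negative Jacobian determinant for a map of the form $F(x)=x+q$ [2, Example 3.4]. This cannot happen on the orthant. Later work on penalized functions [8, 11] and on the $p$-norm function [12] uses the same rule of extension.

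The scalar function, however, dictates the value of $\phi$ only when $x$ and $y$ have a common Jordan frame. *Can the other values be chosen so that the defect disappears?* We call an extension regular if it makes $\Phi$ injective for all strongly monotone $F$. The only earlier extensions that we know to be regular are those of the minimum, the Fischer–Burmeister (FB) function and the Kanzow–Kleinmichel family [7] containing them; see [6, 10].

We give a positive answer under a geometric condition on the level curves. The condition is sufficient. We do not know whether monotonicity of the scalar function alone would suffice. Our construction works on a decreasing chain of faces of $\mathcal K$. This idea comes from Chua's weighted centers [3, 4], where barriers of such faces are added together. Those centers, like the ones in [9], concern the single function $ab$ in the interior of the cone. We compose nonlinear contractions on the faces instead, and so treat a class of functions on the whole space.

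Section 2 introduces this class. Section 3 constructs the extension, and Section 4 treats its level sets. Lipschitz continuity and nonsingularity are proved in Section 5 under further assumptions. Section 6 applies Newton's method to the penalized functions.

## 2 Preliminary results

We use standard facts from [5]. Let $\mathcal V$ be a Euclidean Jordan algebra of rank $n$, with unit $e$, an associative inner product and cone of squares $\mathcal K$. Write $x\succeq y$ if $x-y\in\mathcal K$. Every $x$ has an eigen-decomposition $x=\sum\lambda_iu_i$ in a Jordan frame, and $f(x):=\sum f(\lambda_i)u_i$. In particular, $x=x_+-x_-$ with $x_\pm\in\mathcal K$. The *support* of $x\in\mathcal K$ is the sum of the $u_i$ with $\lambda_i>0$.

If $x'=\sum\lambda'_ju'_j$, then $\langle u_i,u_j'\rangle\ge0$ and

$$\langle f(x)-f(x'),h(x)-h(x')\rangle=\sum_{i,j}(f(\lambda_i)-f(\lambda_j'))(h(\lambda_i)-h(\lambda_j'))\langle u_i,u_j'\rangle. \tag{2.1}$$

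Hence $x\mapsto f(x)$ inherits the Lipschitz constant and the monotonicity modulus of $f$. We write $\Delta x=x-x'$, and similarly for other variables.

Let $\mathcal L_xy=x\circ y$ and $P_x=2\mathcal L_x^2-\mathcal L_{x^2}$. Both $P_x$ and $\exp\mathcal L_x$ map $\mathcal K$ into itself. For an idempotent $c$, the map $P_c$ is the orthogonal projection onto the subalgebra $\mathcal V_c=\{x\mid c\circ x=x\}$, whose unit is $c$. Consequently,

$$\text{if the eigenvalues of $m$ lie in an interval, so do those of $P_cm$ in $\mathcal V_c$.} \tag{2.2}$$

If $c'\preceq c$ are idempotents, then $\mathcal V_{c'}\subset\mathcal V_c$. Orthogonal idempotents have orthogonal subalgebras.

An NCP function is a function $\varphi:\mathcal R^2\to\mathcal R$ that vanishes exactly when $a,b\ge0$ and $ab=0$.

**Definition 2.1** *A map $\phi:\mathcal V\times\mathcal V\to\mathcal V$ is an* extension *of $\varphi$ if $\phi(\sum a_iu_i,\sum b_iu_i)=\sum\varphi(a_i,b_i)u_i$ for all Jordan frames and all real $a_i,b_i$. It is* regular *if*

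$$\phi(x,y)=\phi(x',y')\ \Longrightarrow\ \langle\Delta x,\Delta y\rangle\le0.$$

**Proposition 2.2** *An extension is regular if and only if $\Phi$ is injective for every strongly monotone affine $F$. In that case $\Phi$ is injective for every strictly monotone $F$, and $\phi$ is a C-function.*

**Proof.** Regularity clearly gives injectivity for strictly monotone $F$. Conversely, if $\langle\Delta x,\Delta y\rangle>0$, some positive definite operator maps $\Delta x$ to $\Delta y$. Both pairs then lie on the graph of a strongly monotone affine map.

The complementary pairs are the pairs $(z_+,z_-)$, and every extension vanishes on them. If $\phi(x,y)=0$, compare $(x,y)$ with $(z_+,z_-)$ for $z=x-y$. Then $\Delta x=\Delta y$, so regularity forces both to vanish. $\square$

The function (1.1) is not regular. For the map $F$ of [2, Example 3.4], the Jacobian of $\Phi$ is the identity where $x,F(x)\in-\operatorname{int}\mathcal K$, and a continuous injection cannot have both orientations. The same defect occurs without a penalty.

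**Example 2.3** *For every $p>2$, the extension $\phi(x,y)=x+y-(|x|^p+|y|^p)^{1/p}$ is not regular on the three-dimensional SOC.*

Identify this cone with the positive semidefinite $2\times2$ matrices. For positive definite $x$,

$$(x^p+\tau^pZ)^{1/p}=x+\tau^pN(x)+O(\tau^{2p}),$$

and this expansion may be differentiated in $x$. In an eigenbasis of $x$ we have $N_{ij}=\omega_{ij}Z_{ij}$, where $\omega_{ij}=(\lambda_i-\lambda_j)/(\lambda_i^p-\lambda_j^p)$ for $\lambda_i\ne\lambda_j$ and $\omega_{ii}=\lambda_i^{1-p}/p$. Take

$$x=\begin{pmatrix}1&0\\0&\varepsilon\end{pmatrix},\qquad Z=\begin{pmatrix}1&\gamma\\\gamma&\gamma^2\end{pmatrix},\qquad H=\begin{pmatrix}0&1\\1&-\varepsilon/(p\gamma)\end{pmatrix}.$$

The off-diagonal part of $H$ rotates the eigenbasis at rate $1/(1-\varepsilon)$, and its diagonal part changes $\varepsilon$. Differentiating gives

$$\langle H,N'(x)H\rangle=\frac{2(\omega_{11}-\omega_{12})+2(\varepsilon/p-\gamma^2)(\omega_{22}-\omega_{12})}{1-\varepsilon}-\frac{2\varepsilon}{p}\frac{d\omega_{12}}{d\varepsilon}-\frac{p-1}{p^3}\varepsilon^{2-p}.$$

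For $\gamma=\varepsilon\downarrow0$ this equals $(p+1)p^{-3}\varepsilon^{2-p}(1+o(1))$, which is positive. Fix a small $\varepsilon$, and perturb $Z$ to be positive definite while keeping this sign.

At $y=\tau Z^{1/p}$ we have $\phi'_x=-\tau^pN'(x)+O(\tau^{2p})$ and $\phi'_y=I+O(\tau^{p-1})$. For small $\tau>0$, the level set of $\phi$ through $(x,y)$ is therefore a smooth graph with a tangent $(H,H')$ satisfying $\langle H,H'\rangle>0$. Thus $\phi$ is not regular, and $\Phi'(x)$ is singular for some strongly monotone affine $F$.

For a parameter $\kappa\in[0,4)$, we shall work with the variables

$$s=x+y,\qquad d=\big((x-y)^2+\kappa\,x\circ y\big)^{1/2}. \tag{2.3}$$

The basic case is $\kappa=0$, where $d=|x-y|$. The operator inequality behind the next lemma is known [6, 10]; we include a short proof.

**Lemma 2.4** $\ \|\Delta d\|^2\le\|\Delta s\|^2-(4-\kappa)\langle\Delta x,\Delta y\rangle$.

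**Proof.** We have $d^2=v_1^2+v_2^2$ with $v_1=\sqrt\kappa\,s/2$ and $v_2=\sqrt{1-\kappa/4}\,(x-y)$. The claim is that $d$ is nonexpansive in $(v_1,v_2)$. It suffices to prove this for $f=(v_1^2+v_2^2+v_3^2)^{1/2}$ with $v_3=\varepsilon e$, $\varepsilon>0$. The adjoint of its derivative maps $f\circ h$ to $(v_1\circ h,v_2\circ h)$.

Fix $h$, and put $q=\mathcal L_f^{-1}P_hf$ and $M=P_h-\mathcal L_q$. The operator $M$ is self-adjoint and $Mf=0$. By the Lie product formula, $\exp(tM)$ preserves $\mathcal K$ for $t\ge0$. It therefore preserves the bounded neighborhood $\{v\mid -f\preceq v\preceq f\}$ of zero, so $M$ is negative semidefinite. Hence

$$\sum\langle v_i,P_hv_i\rangle\le\langle q,f^2\rangle=\langle f,P_hf\rangle.$$

Since $\langle v,P_hv\rangle=2\|v\circ h\|^2-\langle h^2,v^2\rangle$, we obtain $\sum\|v_i\circ h\|^2\le\|f\circ h\|^2$. $\square$

**Definition 2.5** *A* flattening profile *is a continuous function $g_t(\delta)$ of $(t,\delta)\in\mathcal R\times[0,\infty)$ such that $g_0(\delta)=\delta$, each $t\mapsto g_t(\delta)$ is an increasing bijection of $\mathcal R$, and*

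$$|g_{t'}(\delta)-g_{t'}(\delta')|\le|g_t(\delta)-g_t(\delta')|\quad\text{whenever $t$ lies between $0$ and $t'$.} \tag{2.4}$$

*An NCP function $\varphi$ is* flattening *if, for some such profile and some $\kappa\in[0,4)$,*

$$\varphi(a,b)=t\iff a+b=g_t\Big(\sqrt{(a-b)^2+\kappa ab}\Big).$$

**Proposition 2.6** *Let $\varphi_0$ be a symmetric, concave, positively homogeneous NCP function, and let $\theta\ge0$. Then $\varphi=\varphi_0+\theta a_+b_+$ is flattening with $\kappa=0$. Its profile is nondecreasing in $\delta$ and satisfies $|g_t(\delta)-\delta|\le2|t|/\varphi_0(1,1)$.*

**Proof.** The function $\varphi_0$ is superadditive and vanishes on the nonnegative axes. Hence $\varphi$ is nondecreasing in each variable, $\varphi_0(1,1)>0$, and

$$\varphi(a+h,b+h)\ge\varphi(a,b)+h\varphi_0(1,1)\quad\text{for } h\ge0.$$

Thus $g$ is well defined, continuous and 1-Lipschitz in $\delta$, and the stated bound holds.

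The function $\varphi_0$ is differentiable outside countably many rays, each of which meets a nonzero level curve at most once. Symmetry and concavity give $\partial_1\varphi_0\le\partial_2\varphi_0$ for $a>b$. So, for $t\ne0$ and almost every $\delta$,

$$g_t'(\delta)=\frac{1-\rho}{1+\rho},\qquad\rho=\frac{\partial_1\varphi}{\partial_2\varphi}\in[0,1],$$

where $\rho$ is evaluated at the point of the level curve with $a=b+\delta$. To prove (2.4), it suffices to show that $g_t'(\delta)$ does not increase as $t$ moves away from zero.

For $t<0$ we have $g_t(\delta)=|t|g_{-1}(\delta/|t|)$, and the claim follows from the convexity of $g_{-1}$. For $t>0$, the coordinate $b>0$ increases with $t$, and

$$\rho=\frac{\partial_1\varphi_0(a/b,1)+\theta b}{\partial_2\varphi_0(1,b/a)+\theta b+\theta\delta}.$$

Increasing the two terms $\theta b$ does not decrease a ratio that is at most one. By concavity, the derivative in the numerator does not decrease with $b$, and that in the denominator does not increase. $\square$

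The proposition covers $a+b-(|a|^p+|b|^p)^{1/p}+\theta a_+b_+$ for all $1<p<\infty$. It also covers

$$\varphi_{\kappa,\theta}(a,b)=a+b-\sqrt{(a-b)^2+\kappa ab}+\theta a_+b_+,\qquad\theta>0. \tag{2.5}$$

Here $\frac12\varphi_{0,2}$ is the scalar function behind (1.1), and $\varphi_{2,\theta}$ is a multiple of the penalized FB function of [1].

For (2.5) we always use its own value of $\kappa$ in (2.3). With $\chi(\sigma)=\sigma+\theta\sigma^2/(4-\kappa)$ on $[0,\infty)$, the profile is then

$$g_t(\delta)=\delta+t\quad(t\le0),\qquad g_t(\delta)=\chi^{-1}(\chi(\delta)+t)\quad(t\ge0). \tag{2.6}$$

It is flattening because $g_t'(\delta)=\chi'(\delta)/\chi'(g_t(\delta))$ for $t\ge0$.

## 3 Construction of a regular extension

We construct the level sets of $\phi$ first. The set $\{\phi=w\}$ will have an equation $s=G(w,d)$.

Fix a flattening profile. For $t$ between $0$ and $t'$, condition (2.4) shows that

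$$k_{t,t'}(g_t(\delta))=g_{t'}(\delta)$$

defines a 1-Lipschitz function on the interval $g_t([0,\infty))$. For an idempotent $c$, define the *step*

$$T^c_{t,t'}(m)=m-P_cm+k_{t,t'}(P_cm). \tag{3.1}$$

Here $k_{t,t'}$ is applied in $\mathcal V_c$, and the eigenvalues of $P_cm$ there must lie in its domain. By (2.1) and orthogonality, every step is nonexpansive. If $0\le t<t'$, its increment $T^c_{t,t'}(m)-m$ belongs to $\mathcal K$ and has support $c$.

Let $w=\sum w_iu_i\in\mathcal K$ and $d\in\mathcal K$. List the distinct positive eigenvalues of $w$ as $t_1<\dots<t_l$. Put $t_0=0$ and $c_j=\sum_{w_i\ge t_j}u_i$, and define

$$m_0=d,\qquad m_j=T^{c_j}_{t_{j-1},t_j}(m_{j-1}),\qquad A(w,d)=m_l-d. \tag{3.2}$$

Let $J\subset[0,\infty)$ be an interval containing the eigenvalues of $d$. By (2.2) and induction, the eigenvalues of $P_{c_j}m_{j-1}$ in $\mathcal V_{c_j}$ lie in $g_{t_{j-1}}(J)$. Thus all steps are defined. Since $k_{t',t''}\circ k_{t,t'}=k_{t,t''}$, inserting further levels $t_j$ does not change the result.

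Define $B(w,d)=d-m_l$ in the same way, using the levels $-t_j$ in the steps. Both $A(w,d)$ and $B(w,d)$ belong to $\mathcal K$ and have the same support as $w$. For arbitrary $w\in\mathcal V$, set

$$G(w,d)=d+A(w_+,d)-B(w_-,d). \tag{3.3}$$

**Lemma 3.1** *The map $G:\mathcal V\times\mathcal K\to\mathcal V$ is continuous and is nonexpansive in $d$. For every $(s,d)\in\mathcal V\times\mathcal K$, the equation $G(w,d)=s$ has a unique solution $w=\Lambda(s,d)$, and $\Lambda$ is continuous.*

**Proof.** The steps for $w_+$ and for $w_-$ act on orthogonal subalgebras. Hence $G(w,\cdot)$ is the composition of all these steps, and is nonexpansive.

Because $A(w_+,d)$ and $B(w_-,d)$ have orthogonal supports, $G(w,d)=s$ is equivalent to

$$A(w_+,d)=(s-d)_+,\qquad B(w_-,d)=(s-d)_-. \tag{3.4}$$

As $A$ and $B$ preserve supports, unique solvability follows once $A(\cdot,d)$ and $B(\cdot,d)$ are shown to be bijections of $\mathcal K$. We treat $A$; the argument for $B$ is the same with signs reversed.

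We prove the following statement by induction on the rank of $c\ne0$. Let $t_0\ge0$, let $m\in\mathcal V_c$ have eigenvalues in $g_{t_0}([0,\infty))$, and let $r\in\mathcal K$ have support $c$. Then exactly one choice of levels $t_0<t_1<\dots<t_l$ and distinct nonzero idempotents $c=c_1\succeq\dots\succeq c_l$ gives steps that carry $m$ to $m+r$.

The increments after the first step must add up to

$$r(t_1)=m+r-k_{t_0,t_1}(m).$$

Their sum belongs to $\mathcal K$ and has support $c_2\neq c$, or is zero if $l=1$. So the smallest eigenvalue of $r(t_1)$ in $\mathcal V_c$ must vanish. This eigenvalue is continuous and strictly decreasing in $t_1$, is positive at $t_0$, and tends to $-\infty$. There is therefore exactly one admissible $t_1$.

If $r(t_1)=0$, the chain ends. Otherwise $c_2$ must be the support of $r(t_1)$, which has smaller rank than $c$. The induction hypothesis applies to $c_2$, $t_1$, $P_{c_2}k_{t_0,t_1}(m)$ and $r(t_1)$, and proves the statement. Taking $t_0=0$ and $m=P_cd$ shows that $A(\cdot,d)$ is bijective.

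For continuity, write (3.2) with all $n$ eigenvalues $0\le t_1\le\dots\le t_n$ and with $c_j=u_j+\dots+u_n$. Steps between equal levels are identities, so the value is unchanged. Consider a convergent sequence of arguments. Every subsequence has a further subsequence along which the frame of $w$ converges, as do the frames of all $P_{c_j}m_{j-1}$ and bounded numbers $\delta$ representing their eigenvalues as $g_{t_{j-1}}(\delta)$. By continuity of $g$, every step passes to the limit. Thus $A$ is continuous, and so are $B$ and $G$.

Finally, let $(s,d)$ range over a bounded set, with the eigenvalues of $d$ in a compact interval $J$. If $w=\Lambda(s,d)$ has largest eigenvalue $t_l>0$, then $P_{c_l}s$ has eigenvalues in $g_{t_l}(J)$. Since $\min_Jg_t\to\infty$ as $t\to\infty$, the number $t_l$ is bounded. Negative eigenvalues are bounded likewise. Thus $\Lambda$ is locally bounded and has a closed graph, so it is continuous. $\square$

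**Theorem 3.2** *On every symmetric cone, every flattening NCP function has a continuous regular extension, namely $\phi(x,y)=\Lambda(s,d)$ with $s,d$ given by (2.3).*

**Proof.** If $w=\sum w_iu_i$ and $d=\sum\delta_iu_i$, all steps preserve this frame, and $G(w,d)=\sum g_{w_i}(\delta_i)u_i$. By uniqueness in Lemma 3.1, $\phi$ is an extension.

If $\phi(x,y)=\phi(x',y')=w$, then $\|\Delta s\|=\|G(w,d)-G(w,d')\|\le\|\Delta d\|$. Lemma 2.4 gives $\langle\Delta x,\Delta y\rangle\le0$. $\square$

The induction in Lemma 3.1 evaluates $\phi$ by solving at most $n$ monotone scalar equations.

## 4 Boundedness of level sets

The penalty in [1, 2] was introduced to bound the level sets. The regular extension keeps this property. Consider the conditions

$$\sup_\delta|g_t(\delta)-\delta|<\infty\ \ (t\in\mathcal R),\qquad\sup_\delta\,(g_t(\delta)^2-\delta^2)<\infty\ \ (t>0). \tag{4.1}$$

They hold for (2.6). They also hold in Proposition 2.6 when $\theta>0$, since $g_t(\delta)^2-\delta^2=4ab\le4t/\theta$ for $t>0$.

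**Theorem 4.1** *Let $\phi$ be as in Theorem 3.2, with a profile satisfying (4.1). Let $F$ be monotone, and suppose that $\hat x,F(\hat x)\in\operatorname{int}\mathcal K$ for some $\hat x$. Then all level sets of $\|\Phi\|$ are bounded. If $F$ is also continuous and strictly monotone, then $\Phi$ is a homeomorphism of $\mathcal V$.*

**Proof.** On a level set, the eigenvalues of $w=\Phi(x)$ lie in some interval $[-T,T]$. Choose $C$ such that $|g_t(\delta)-\delta|\le C$ for $|t|\le T$ and $g_T(\delta)^2-\delta^2\le C$.

At most $n$ steps lead from $d$ to $s$. Each replaces eigenvalues $g_t(\delta)$ of $P_cm$ by $g_{t'}(\delta)$, and leaves the orthogonal component unchanged. The change in an eigenvalue is at most $2C$ in absolute value. In a positive step its square increases by at most $C$. In a negative step its square increases by at most $C^2$, because $-C\le g_{t'}(\delta)\le g_t(\delta)$. Therefore $\|s-d\|$ is bounded, and

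$$(4-\kappa)\langle x,F(x)\rangle=\|s\|^2-\|d\|^2$$

is bounded above.

Put $z=x-F(x)$, and write $x=z_++\nu$ and $F(x)=z_-+\nu$. At the pair $(z_+,z_-)$ we have $s=d$. Comparing the two pairs in Lemma 2.4 gives $\|s-d\|\ge(2-\sqrt\kappa)\|\nu\|$, so $\nu$ is bounded. As in [2, Lemma 3.1], monotonicity gives

$$\langle x,F(\hat x)\rangle+\langle\hat x,F(x)\rangle\le\langle x,F(x)\rangle+\langle\hat x,F(\hat x)\rangle.$$

Hence $\langle z_+,F(\hat x)\rangle+\langle\hat x,z_-\rangle$ is bounded above. It follows that $z_+$ and $x$ are bounded.

Under the additional assumptions, $\Phi$ is continuous, injective and proper. Its image is closed, and is open by invariance of domain. $\square$

## 5 Lipschitz continuity and nonsingular Jacobians

**Theorem 5.1** *Let $J\subset[0,\infty)$ be a compact interval. Suppose that a flattening profile is $C^2$ on each of $[0,\infty)\times J$ and $(-\infty,0]\times J$, with both first partial derivatives positive. Restrict $d$ to elements with eigenvalues in $J$. Then $G$ and $\Lambda$ are Lipschitz continuous on bounded sets.*

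**Proof.** Let $s=G(w,d)$ and $s'=G(w',d')$. By Lemma 3.1 we may assume that all these elements lie in a fixed bounded set. The constants $C,\gamma>0$ below depend only on this set, $g$, $J$ and $\mathcal V$. We treat the positive steps; the negative ones are handled in the same way.

Use for both $w_+$ and $w'_+$ the levels $0=t_0<\dots<t_l$ formed by all their positive eigenvalues, so that $l\le2n$. Put

$$\tau_j=t_j-t_{j-1},\qquad v_j=m_j-m_{j-1},\qquad\pi_j=\tau_j\|\Delta c_j\|.$$

The function $h_j(\sigma)=k_{t_{j-1},t_j}(\sigma)-\sigma$ satisfies

$$h_j(g_{t_{j-1}}(\delta))=\int_{t_{j-1}}^{t_j}\partial_tg_t(\delta)\,dt.$$

Hence $\gamma\tau_j\le h_j\le C\tau_j$ and $|h_j'|\le C\tau_j$ on $g_{t_{j-1}}(J)$. Extend $h_j$ continuously to $\mathcal R$ by constants. Applying it in $\mathcal V$, we have $v_j=h_j(P_{c_j}m_{j-1})-h_j(0)(e-c_j)$. By (2.1),

$$\|\Delta v_j\|\le C(\pi_j+\tau_j\|\Delta m_{j-1}\|). \tag{5.1}$$

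The 1-Lipschitz function $\min\{\tau_j,(\,\cdot-t_{j-1})_+\}$ maps $w$ to $\tau_jc_j$ and $w'$ to $\tau_jc_j'$. Thus $\pi_j\le\|\Delta w\|$. Induction in (5.1) gives $\|\Delta m_j\|\le C(\|\Delta w\|+\|\Delta d\|)$. Summing (5.1) then gives

$$\|A(w_+,d)-A(w'_+,d')\|\le C(\|\Delta w\|+t_l\|\Delta d\|). \tag{5.2}$$

This proves the assertion about $G$.

For the inverse, note that $m_l-m_{j-1}=v_j+\dots+v_l$ lies in $\mathcal V_{c_j}$ and dominates $\gamma\tau_jc_j$. The 1-Lipschitz function $\min\{\cdot,\gamma\tau_j\}$ therefore maps it to $\gamma\tau_jc_j$. The same holds for the primed variables, so

$$\gamma\pi_j\le\|\Delta m_l\|+\|\Delta m_{j-1}\|.$$

With (5.1), this gives $\|\Delta m_j\|\le C(\|\Delta m_{j-1}\|+\|\Delta m_l\|)$. Since $l\le2n$, we obtain $\pi_j\le C(\|\Delta d\|+\|\Delta m_l\|)$ for all $j$. Finally, $w_+=\sum\tau_jc_j$, and $m_l=d+(s-d)_+$ by (3.4). Hence $\|\Delta w_+\|\le C(\|\Delta s\|+\|\Delta d\|)$. $\square$

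The profile (2.6) satisfies these assumptions for every $J$. For the $p$-norm function they fail at $(t,\delta)=(0,0)$. Homogeneous functions, however, admit a second construction that needs no smoothness.

**Theorem 5.2** *On every symmetric cone, every symmetric, concave, positively homogeneous NCP function has a globally Lipschitz regular extension.*

**Proof.** Take the profile of Proposition 2.6 with $\theta=0$. It is jointly convex and positively homogeneous in $(t,\delta)$. The functions $\beta_\pm(\delta)=g_{\pm1}(\delta)-\delta$ are bounded and convex, with slopes in $[-1,0]$. Therefore

$$\beta_\pm(\delta)=\pm\alpha_\pm+\int_{(0,\infty)}(\xi-\delta)_+\,d\mu_\pm(\xi),$$

where $\mu_\pm$ are nonnegative measures of mass at most one with finite first moments. Convexity in $t$ gives $\beta_++\beta_-\ge0$, and so $\alpha_+\ge\alpha_-$.

Let $\mu$ be the sum of $\mu_+$ and the reflection of $\mu_-$ through zero. In place of (3.3), define

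$$G(w,d)=d+\alpha_+w_+-\alpha_-w_-+\int(\xi w-d)_+\,d\mu(\xi). \tag{5.3}$$

For scalars $w=t$ and $d=\delta\ge0$, this equals $g_t(\delta)$. The map $G$ is globally Lipschitz.

The map $d\mapsto d+2(\xi w-d)_+=\xi w+|\xi w-d|$ is nonexpansive. Since $\mu$ has mass at most two, $G(w,\cdot)$ is a constant plus an average of such maps and the identity. It is therefore nonexpansive.

As a function of $w$, the term $\alpha_+w_+-\alpha_-w_-$ has monotonicity modulus at least $\alpha_-$. The integral over $\xi>0$ is monotone. The integral over $\xi<0$ has Lipschitz constant at most $\int\xi\,d\mu_-=\alpha_-+g_{-1}(0)$. Thus $G(\cdot,d)$ is strongly monotone with modulus $-g_{-1}(0)>0$.

It follows that $G(w,d)=s$ has a unique solution, which is globally Lipschitz in $(s,d)$. The proof of Theorem 3.2 now applies with $\kappa=0$. $\square$

Let $\partial_B\Phi(x)$ denote the set of limits of Jacobians of $\Phi$ at points tending to $x$.

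**Corollary 5.3** *Let $\phi$ be the extension in Theorem 5.2, or the extension of (2.5) in Theorem 3.2. If $F$ is Lipschitz continuous and strongly monotone near $\bar x$, then $\Phi$ is bi-Lipschitz near $\bar x$. In particular, the elements of $\partial_B\Phi(x)$ have uniformly bounded inverses for $x$ near $\bar x$.*

**Proof.** The map $\Phi$ is Lipschitz near $\bar x$ by Lemma 2.4 and the two theorems. With $w=\Phi(x)$, the properties of $G$ give $\|\Delta s\|\le\|\Delta d\|+C\|\Delta w\|$. If $\varrho>0$ is the monotonicity modulus of $F$, Lemma 2.4 gives $\|\Delta d\|\le\|\Delta s\|$ and

$$(4-\kappa)\varrho\|\Delta x\|^2\le\|\Delta s\|^2-\|\Delta d\|^2\le2C\|\Delta s\|\,\|\Delta w\|.$$

Since $\|\Delta s\|=O(\|\Delta x\|)$, we obtain $\|\Delta x\|=O(\|\Delta w\|)$. $\square$

## 6 A Newton method for the penalized functions

Let $\phi$ be the extension of (2.5) in Theorem 3.2, and consider

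$$x^{k+1}=x^k-V_k^{-1}\Phi(x^k),\qquad V_k\in\partial_B\Phi(x^k). \tag{6.1}$$

We use two known results. The map $|z|$ is strongly semismooth on every Euclidean Jordan algebra [15]; the SOC case is in [2]. The map $(v_1^2+v_2^2)^{1/2}$ is strongly semismooth for SOCs and for real symmetric matrices [14].

**Theorem 6.1** *Suppose that $\kappa=0$, or that $\mathcal K$ is a product of second order and real semidefinite cones. Let $x^*$ be a solution at which $F'$ is positive definite, and let $F'$ be Lipschitz continuous near $x^*$. Then, from every starting point sufficiently close to $x^*$, iteration (6.1) is well defined and converges Q-quadratically to $x^*$.*

**Proof.** Put $R(w,d)=G(w,d)-d$. On bounded sets and for $0\le\alpha\le1$, we claim that

$$\|R(\alpha w,d')-\alpha R(w,d)\|\le C\|w\|\big((1-\alpha)\|w\|+\|\Delta d\|\big). \tag{6.2}$$

For the profile (2.6), $B(w_-,d)=w_-$, so only the positive steps matter. By (5.2) we may assume that $d'=d$. The elements $w$ and $\alpha w$ use the same idempotents, and the increments for $\alpha w$ are

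$$v_j(\alpha)=\alpha\tau_j\,\eta\big(\alpha\tau_j,P_{c_j}m_{j-1}(\alpha)\big),\qquad\eta(\tau,\sigma)=\frac{\chi^{-1}(\chi(\sigma)+\tau)-\sigma}{\tau}.$$

The function $\eta$ extends smoothly to $[0,\infty)^2$. Induction gives $\|m_j(\alpha)-m_j(1)\|\le C(1-\alpha)\|w\|$. Hence $\|v_j(\alpha)-\alpha v_j(1)\|\le C\tau_j(1-\alpha)\|w\|$, and summation proves (6.2).

Regard $d$ and $r=s-d$ as functions of $x$, with $y=F(x)$. Let $\Phi$ be differentiable at $x=x^*+h$, and put $w=\Phi(x)=O(\|h\|)$ and $x_\varepsilon=x-\varepsilon h$. The map $r$ is strongly semismooth and $r(x^*)=0$, so $r'(x;-h)=-r(x)+O(\|h\|^2)$; see [13]. Thus, as $\varepsilon\downarrow0$,

$$R(\Phi(x_\varepsilon),d(x_\varepsilon))=r(x_\varepsilon)=(1-\varepsilon)r(x)+\varepsilon O(\|h\|^2)+o(\varepsilon).$$

On the other hand, (6.2) gives

$$R((1-\varepsilon)w,d(x_\varepsilon))=(1-\varepsilon)r(x)+\varepsilon O(\|h\|^2).$$

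By the Lipschitz continuity of $\Lambda$, it follows that $\Phi(x_\varepsilon)=(1-\varepsilon)w+\varepsilon O(\|h\|^2)+o(\varepsilon)$. Therefore $\Phi(x)-\Phi'(x)h=O(\|h\|^2)$. Taking limits gives this estimate for every $x$ near $x^*$ and every element of $\partial_B\Phi(x)$. Corollary 5.3 now yields $\|x^{k+1}-x^*\|\le C\|x^k-x^*\|^2$. $\square$

We finish with the example that prompted the question.

**Example 6.2** *Consider the regular extension of $\min\{a,b\}+a_+b_+$ to a single SOC.*

Write $\nu=x-[x-y]_+=\nu_1u_1+\nu_2u_2$ with $\nu_1\le\nu_2$, and put $\delta=2u_2^T|x-y|\ge0$. If $\nu_2\le0$, then $\phi=\nu$. If $\nu_1\le0<\nu_2$, then (3.4) gives

$$\phi(x,y)=\nu+\nu_2(\nu_2+\delta)u_2. \tag{6.3}$$

Only the case $\nu_1>0$ requires solving a scalar equation.

Now take $F(x)=x+(2,4,8)^T$ and $x=(2,-4,0)^T$, where the Jacobian determinant reported in [2] for (1.1) is $-29/16$. Here $\nu_1\approx-5.43$ and $\nu_2\approx2.48$, so (6.3) applies nearby. Both $|x-F(x)|$ and $\nu-x$ are constant. In the coordinates given by the frame of $\nu$ and its eigenvalues, $\Phi$ is triangular, and the volume element is proportional to $\nu_2-\nu_1$. Hence

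$$\det\Phi'(x)=(1+2\nu_2+\delta)\left(1+\frac{\nu_2(\nu_2+\delta)}{\nu_2-\nu_1}\right)>1.$$

The two C-functions agree at every pair with a common Jordan frame, so the negative determinant in [2] is due to the choice of extension.

## References

[1] B. Chen, X. Chen and C. Kanzow, *A penalized Fischer-Burmeister NCP-function*, Math. Prog., **88** (2000), 211–216.

[2] X.D. Chen, D. Sun and J. Sun, *Complementarity functions and numerical experiments on some smoothing Newton methods for second-order-cone complementarity problems*, Comput. Optim. Appl., **25** (2003), 39–56.

[3] C.B. Chua, *A new notion of weighted centers for semidefinite programming*, SIAM J. Optim., **16** (2006), 1092–1109.

[4] C.B. Chua, *Target-following framework for symmetric cone programming*, preprint, Nanyang Technological University, 2011.

[5] J. Faraut and A. Korányi, *Analysis on Symmetric Cones*, Clarendon Press, Oxford, 1994.

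[6] M. Fukushima, Z.Q. Luo and P. Tseng, *Smoothing functions for second-order-cone complementarity problems*, SIAM J. Optim., **12** (2002), 436–460.

[7] C. Kanzow and H. Kleinmichel, *A new class of semismooth Newton-type methods for nonlinear complementarity problems*, Comput. Optim. Appl., **11** (1998), 227–251.

[8] S. Kum and Y. Lim, *Penalized complementarity functions on symmetric cones*, J. Global Optim., **46** (2010), 475–485.

[9] R.D.C. Monteiro and J.S. Pang, *On two interior-point mappings for nonlinear semidefinite complementarity problems*, Math. Oper. Res., **23** (1998), 39–60.

[10] S. Pan, Y.-L. Chang and J.-S. Chen, *Stationary point conditions for the FB merit function associated with symmetric cones*, Oper. Res. Lett., **38** (2010), 372–377.

[11] S. Pan, J.-S. Chen, S. Kum and Y. Lim, *The penalized Fischer-Burmeister SOC complementarity function*, Comput. Optim. Appl., **49** (2011), 457–491.

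[12] S. Pan, S. Kum, Y. Lim and J.-S. Chen, *On the generalized Fischer-Burmeister merit function for the second-order cone complementarity problem*, Math. Comp., **83** (2014), 1143–1171.

[13] L. Qi and J. Sun, *A nonsmooth version of Newton's method*, Math. Prog., **58** (1993), 353–367.

[14] D. Sun and J. Sun, *Strong semismoothness of the Fischer-Burmeister SDC and SOC complementarity functions*, Math. Prog., **103** (2005), 575–581.

[15] D. Sun and J. Sun, *Löwner's operator and spectral functions in Euclidean Jordan algebras*, Math. Oper. Res., **33** (2008), 421–445.
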